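\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Hel}{\mathsf{D}^2}

\title{On the Limits of the $1/\epsilon^2$ Rate for Fitted Q-Iteration\\
with Two-layer Networks of Growing Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-Iteration with two-layer ReLU networks has been credited with a sample complexity of $\tO(1/\epsilon^2)$, by an analysis that treats the size of the network at each iteration as a constant. A Bellman backup can multiply that size, and we determine how much growth the rate tolerates. Suppose that a backup widens any network by at most a constant factor, and that the $k$-th value iterate has width $\mathcal O(\rho^k)$. For countable state spaces, under concentrability and with discount factor $\gamma$, we show that the minimax sample complexity is $\tilde\Theta(\epsilon^{-\max\{2,\kappa\}})$, where $\kappa=\log\rho/\log(1/\gamma)$. The rate $1/\epsilon^2$ is therefore attainable exactly when $\rho\le\gamma^{-2}$. It becomes attainable for every $\rho$ if the transitions have bounded densities, and also if they are deterministic. A step of Fitted Q-Iteration misses this rate for every $\rho>1$, even with bounded densities and with the optimal Q-function as its target.
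\end{abstract}

\section{Introduction}

Reinforcement learning in large state spaces commonly represents the Q-function by a neural network, which is refitted to its own Bellman backup again and again. Gaur, Agarwal and Aggarwal \cite{gaur} analyze this scheme, Fitted Q-Iteration (FQI), for two-layer ReLU networks. They state a sample complexity of $\tO(H^4/\epsilon^2)$, where $H=1/(1-\gamma)$, for countable state spaces with no linear or low rank structure. The exponent $2$ cannot be lowered, so the remaining question is how widely it holds.

The batch size in \cite{gaur} at iteration $k$ contains constants that measure the size of the $k$-th network. The number of iterations is of order $H\log(1/\epsilon)$, so constants that grow geometrically in $k$ become powers of $1/\epsilon$. Such growth is natural. Composing with piecewise linear dynamics, averaging over next states and maximizing over actions can each multiply the number of neurons.

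In this paper, we assume that the backup of a network is again a network, at most a constant factor wider, and that the $k$-th value iterate has width $\mathcal O(\rho^k)$ for some $\rho>1$. With $\kappa=\log\rho/\log(1/\gamma)$, we obtain the following sample complexities.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Concentrability holds for & Best possible & FQI step with an accurate target\\
\hline
one initial distribution & $\tilde\Theta(\epsilon^{-\max\{2,\kappa\}})$ & $\tilde\Omega(\epsilon^{-2-\kappa})$\\
all of them, uniformly & $\tilde\Theta(\epsilon^{-2})$ & $\epsilon^{-2}\exp\big(\Omega(\sqrt{\log(1/\epsilon)})\big)$\\
\hline
\end{tabular}
\end{center}
For $\rho\le\gamma^{-2}$ we recover the full rate $\tO(H^4/\epsilon^2)$, although approximating $Q^*$ may take about $\epsilon^{-2}$ neurons. Beyond this threshold, the horizon enters the exponent. If the width doubles at each backup and $\gamma=0.99$, the optimal exponent is about $69$, already with scalar states and two actions.

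Three ideas give these results. The lower bound uses the fact that a ReLU network cannot tell a point from a symmetric spread around it unless it has a breakpoint inside the spread. An MDP can therefore hide infinitely many bits while the backup of a width-$m$ network depends on only $\mathcal O(m)$ of them. This randomness is essential, as we show that deterministic MDPs have no such lower bound. The upper bound splits a backup into increments, so that wide networks are fitted only to targets with little noise. Finally, bounded densities let us correct each backup by a narrow network, which yields approximations of $Q^*$ of width $\exp(\mathcal O(\sqrt{\log(1/\epsilon)}))$ whatever the value of $\rho$.

\section{Related Works}

\subsection{Fitted Q-Iteration}

Finite sample guarantees under concentrability were developed in \cite{munos03,munos08,antos,chen}. For a fixed finite Bellman-complete class, Bellman residual minimization needs order $H^4/\epsilon^2$ samples \cite{xie20}. Xi and Xie \cite{xi} recently showed that this is optimal for offline data, and that FQI needs order $H^6/\epsilon^2$. These upper bounds multiply $\epsilon^{-2}$ by the complexity of the whole class. For a class that approximates $Q^*$ in our setting, the product is $\epsilon^{-2-\kappa}$. We replace the sum of the two exponents by their maximum and prove that this is optimal. Bounded transition densities were used in \cite{munos03}, and in \cite{xie21} to obtain the rate $\epsilon^{-4}$ for a finite class containing $Q^*$.

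\subsection{Neural Networks in Reinforcement Learning}

Analyses of neural value iteration usually place all backups in one fixed H\"older, Besov or Barron ball \cite{fan,nguyen,liu}, which rules out growth. The closest work to our lower bound is that of Dong et al.\ \cite{dong}. They show that simple deterministic dynamics can produce Q-functions with exponentially many linear pieces, and they bound the sample complexity of a particular Q-learning scheme from below. Their MDPs are easy for a learner that fits the dynamics and plans. We generate oscillations by iterating an expanding map, as they and Telgarsky \cite{telgarsky} do. The hidden spreads are what extend the bound to every algorithm. Maran et al.\ \cite{maran} assume the analogue of our closure condition for a smoothness norm, and show that finite-horizon regret must then be exponential in the horizon. Their classes are nonparametric from the first step, whereas each of our regression problems is parametric.

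\subsection{Multilevel Estimation and Network Approximation}

Estimating small differences separately is the principle of multilevel Monte Carlo \cite{giles} and of variance-reduced value iteration \cite{sidford}. We combine it with the residual estimator of \cite{antos} and the offset symmetrization of \cite{liang}. Our covering bounds use the activation patterns of the convex reformulation \cite{pilanci}. A single correction step under bounded densities is Maurey's sampling argument \cite{pisier}, in the uniform norm as in \cite{barron}.

\section{Problem Setup}

We consider a discounted MDP with a countable state space $\cS$ and a finite action set $\cA$. States and actions are vectors, and their concatenations $x=(s,a)$ form a set $\cX\subset[0,1]^d$. Rewards lie in $[0,1]$ and have mean $r(x)$, and the transition kernel is $P$. For a bounded $Q:\cX\to\R$, we write
\begin{equation}
V_Q(s)=\max_{a}Q(s,a),\qquad (PV)(x)=\sum_{s'}P(s'|x)V(s'),\qquad TQ=r+\gamma PV_Q .
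\end{equation}
The optimal Q-function $Q^*$ is the fixed point of $T$, and $V^*=V_{Q^*}$. As in \cite{gaur}, the loss of a policy under an initial distribution $\mu$ on $\cX$ is
\begin{equation}
\cL(\pi)=\E_{\mu}(Q^*-Q^\pi).
\end{equation}

A learner knows $\cX$ and receives $n$ independent transitions $(x_i,r_i,s_i')$, with $x_i$ drawn from a distribution $\nu$. The \emph{minimax sample complexity} of a class of MDPs is the least $n$ for which some learner achieves $\cL(\pi)\le\epsilon$ with probability at least $2/3$ on every member. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_\infty$ for the supremum norm.

A \emph{network} with $m$ neurons is a function on $\cX$ of the form
\begin{equation}
f(x)=\sum_{i=1}^m\alpha_i\max\{u_i^Tx+b_i,0\}.
\end{equation}
The biases amount to a constant input coordinate, and the weights are unrestricted. The \emph{width} $w(f)$ is the least such $m$, so $w(0)=0$ and $w(f\pm g)\le w(f)+w(g)$. We also define
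\begin{equation}
W(\delta)=\min\{w(Q):\|Q-Q^*\|_\infty\le\delta\}.
\end{equation}

Throughout, $\epsilon\in(0,1)$, $\zeta$ is a failure probability, and $C,c$ are positive absolute constants that may change between occurrences. The notation $\tO$ hides factors polylogarithmic in the displayed quantities, $|\cA|$ and $1/\zeta$. In $\tilde\Theta$ and $\tilde\Omega$, all parameters other than $\epsilon$ are fixed.

\section{Proposed Algorithm}

Algorithm \ref{alg} uses the constants $B$ and $\phi$ of Section \ref{sec:assump} and widths $0=m_0\le m_1\le\dots\le m_K$. Set
\begin{equation}\label{eq:params}
K=\Big\lceil\log_2\frac{8H^2}{\epsilon}\Big\rceil,\qquad \delta_k=2^{-k}H,\qquad \tau=\frac{\epsilon^2}{64\phi H^2(K+1)^2}.
\end{equation}
A \emph{chain} is a sequence of networks $Q_0=0,Q_1,\dots,Q_K$ with $w(Q_k)\le m_k$ and $\|Q_k-Q_{k-1}\|_\infty\le3\delta_k$. A chain defines the targets
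\begin{equation}
y_{0,i}=r_i,\qquad y_{k,i}=\gamma\big(V_{Q_k}(s_i')-V_{Q_{k-1}}(s_i')\big)\quad(k\ge1),
\end{equation}
which sum to the usual FQI target for $Q_K$. We fit each level separately, with the loss and the class
\begin{equation}
\hat R_k(g)=\frac1n\sum_{i=1}^n\big(g(x_i)-y_{k,i}\big)^2,\qquad
\cG_k=\{g: w(g)\le2B(1+m_k),\ \|g\|_\infty\le3\delta_k\}.
\end{equation}

\begin{algorithm}[h]
\caption{Multilevel estimation of the Q-function}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ transitions, $\epsilon,\gamma,B,\phi$, and $m_1,\dots,m_K$
\STATE Find a chain and functions $g_k\in\cG_k$ such that
\[
\hat R_k(g_k)\le\inf_{g\in\cG_k}\hat R_k(g)+\tau\quad(0\le k\le K),\qquad \Big\|Q_K-\sum_{k=0}^Kg_k\Big\|_\infty\le2\delta_K
\]
\STATE \textbf{Output:} the greedy policy of $Q_K$, or any policy if there is no solution
\end{algorithmic}
\end{algorithm}

The algorithm serves to identify the statistical limit. We do not claim that it is computationally efficient.

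\section{Hard Instances}\label{sec:hard}

Fix $\rho>1$, and let $b=\lceil\rho\rceil$ and $N_j=\lceil\rho^j\rceil$. For $0\le i\le b$, let $\psi_i(t)=(t+2i)/(2b+1)$. The \emph{blocks} $\psi_i([0,1])$ are closed subintervals of $[0,1]$, separated by gaps of length $1/(2b+1)$. To a word $\omega=i_1\cdots i_j$ over $\{1,\dots,b\}$, possibly empty, we attach the interval
\begin{equation}
I_\omega=\psi_{i_1}\circ\dots\circ\psi_{i_j}\circ\psi_0([0,1]).
\end{equation}
For any other word $\omega'$, the strings $\omega0$ and $\omega'0$ differ within their first $j+1$ letters. Hence $I_\omega$ is at distance at least $(2b+1)^{-j-1}$ from $I_{\omega'}$. Choose sets $\Omega_j$ of $N_j$ words of length $j$ such that deleting the first letter maps $\Omega_j$ into $\Omega_{j-1}$. This is possible because $N_j\le bN_{j-1}$.

An instance is given by a depth $J\le\infty$, a number $q\in(0,1]$, a distribution $(\lambda_j)_{0\le j\le J}$, and a hidden bit $h_\omega\in\{0,1\}$ for each $\omega\in\bigcup_{j\le J}\Omega_j$. Each such word contributes four states: the two endpoints of $I_\omega$, its midpoint $c_\omega$, and a \emph{decision state} $z_\omega=c_\omega+2$. There is also a start state at $4$ and an absorbing sink at $5$. Every state is an isolated point of $\cS$. Dividing by $5$ places $\cS$ in $[0,1]$ and changes no width, so we keep the unscaled coordinates. The actions are $\cA=\{0,1\}$, and the moves are as follows.
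\begin{itemize}
\item The start state moves to $z_\omega$, where $j\sim\lambda$ and $\omega$ is uniform on $\Omega_j$.
\item At $z_\omega$, action $h_\omega$ moves to $c_\omega$. The other action moves to a uniformly random endpoint of $I_\omega$.
\item A state $s$ in block $i\ge1$ moves to $\psi_i^{-1}(s)$. This deletes the first letter of its word, and sends midpoints to midpoints and endpoints to endpoints.
\item A state in block $0$ moves to the sink.
\end{itemize}
From every state other than the start, the move is made with probability $q$, and otherwise the process goes to the sink. The reward is $\frac12\mathbf 1\{s=c_\emptyset\}$ plus independent noise with density
\begin{equation}\label{eq:noise}
p(y)=4\sin^2(2\pi y)\,\mathbf 1\{0\le y\le1/2\},
\end{equation}
whose mean is $1/4$. The distribution $\mu$ is the point mass at the start state with action $0$. We use two families.

\textbf{Family I.} Take $J=\infty$, $q=1$ and $\lambda_j\propto(j+1)^{-3}$. For $s$ other than the sink, let $o(s)$ be the expected number of visits to $s$ from the start under uniformly random actions, and put $\nu(s,a)=o(s)/8$. Since $\sum_so(s)=\sum_j\lambda_j(j+3)<7/2$, a mass of at least $1/8$ remains. We split it equally between the two sink pairs.

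\textbf{Family II.} Take $J<\infty$, $q\le1/|\cS|$ and $\lambda_J=1$. Let $\nu$ be the average of the uniform distributions on $\cX$, on the pairs $(z_\omega,a)$ with $\omega\in\Omega_J$, and on the two sink pairs.

In both families, $\cX$, $\mu$, $\nu$ and the rewards do not depend on $h$.

\section{Error Characterization}

Given a chain, let $\bar g_0=r$ and $\bar g_k=TQ_k-TQ_{k-1}$ for $k\ge1$. Then $\bar g_k(x_i)$ is the conditional mean of $y_{k,i}$ given $x_i$, and $\sum_k\bar g_k=TQ_K$. The Bellman residual $TQ_K-Q_K$ is thus the sum of the following two errors.

\begin{definition}[Truncation Error]
$e_1=\sum_{k=0}^Kg_k-Q_K$.
\end{definition}

\begin{definition}[Sampling Error]
$e_2=\sum_{k=0}^K(\bar g_k-g_k)$.
\end{definition}

On the hard instances, a policy can err only at the decision states.

\begin{definition}[Decision Error]
$\err_j(\pi)=N_j^{-1}\sum_{\omega\in\Omega_j}\pi(1-h_\omega|z_\omega)$.
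\end{definition}

The endpoints and the sink have value $H/4$, and $V^*(c_\omega)=H/4+\frac12(\gamma q)^j$ for $\omega\in\Omega_j$. It follows that $V^*$ does not depend on $h$, and that
\begin{equation}\label{eq:loss}
\cL(\pi)=\gamma\sum_j\lambda_j\Delta_j\,\err_j(\pi),\qquad \Delta_j=\tfrac12(\gamma q)^{j+1}.
\end{equation}

To describe the error of FQI independently of how its network is trained, we use the following notion.

\begin{definition}[Fitted Step]\label{def:step}
A \emph{fitted step} is any randomized rule that maps pairs $(x_i,y_i)_{i\le n}$ to a policy. It is run on $y_i=r_i+\gamma V_{\tilde Q}(s_i')$, for fresh transitions and a target function $\tilde Q$. The target is \emph{accurate} if $\|\tilde Q\|_\infty\le H$ and $\|\tilde Q-Q^*\|_\nu\le\epsilon$.
\end{definition}

The last iteration of the algorithm of \cite{gaur} is a fitted step, and it remains one if its convex program is replaced by any other regression method. The function $Q^*$ is itself an accurate target.

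\section{Assumptions}\label{sec:assump}

\begin{assump}\label{a:closure}
There is $B\ge2$ such that $TQ$ is a network with $w(TQ)\le B(1+w(Q))$ for every network $Q$.
\end{assump}

Thus FQI has no approximation error if its networks are wide enough.

\begin{assump}\label{a:growth}
There is $\rho>1$ such that $w(T^k0)\le B\rho^k$ for all $k$. We write $\kappa=\log\rho/\log(1/\gamma)$.
\end{assump}

Assumption \ref{a:closure} implies this with $\rho=B$, but the exact iterates may grow more slowly.

\begin{assump}\label{a:conc}
If $x_0\sim\mu$ and any sequence of policies is followed, then the law of $x_t$ is at most $\phi\nu$ for every $t\ge1$.
\end{assump}

This is the coefficient $\phi_{\nu,\mu}$ in the theorem of \cite{gaur}. Some of our results use its uniform version.

\begin{assump}\label{a:unif}
Assumption \ref{a:conc} holds for all $\mu$ with the same $\phi$. Equivalently, $P(s'|x)\le\phi\,\nu(s',a')$ for all $x,s',a'$.
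\end{assump}

\section{Supporting Lemmas}

The first three lemmas serve the upper bounds and the last two serve the lower bounds. Full proofs are in Appendix \ref{app:lemmas}.

\begin{lemma}\label{l:loss}
Under Assumption \ref{a:conc}, if $Q$ is bounded and $TQ-Q=e_1+e_2$, then its greedy policy $\pi$ satisfies $\cL(\pi)\le2H(\|e_1\|_\infty+\sqrt\phi\,\|e_2\|_\nu)$.
\end{lemma}

\textit{Proof Sketch:} This is the telescoping argument of \cite{xie20}.

\begin{lemma}\label{l:reg}
Let Assumption \ref{a:closure} hold and fix $k\le K$. Then $\bar g_k\in\cG_k$ for every chain. With probability at least $1-\zeta$, every chain and every $g\in\cG_k$ satisfy
\begin{equation}\label{eq:reg}
\hat R_k(g)-\hat R_k(\bar g_k)\ge\frac12\|g-\bar g_k\|_\nu^2-\frac{C\delta_k^2}{n}\Big(Bd(1+m_k)\log(2^Kn|\cA|)+\log\frac1\zeta\Big).
\end{equation}
\end{lemma}

\textit{Proof Sketch:} The targets and the fits at level $k$ are bounded by $3\delta_k$, so symmetrization multiplies the width by $\delta_k^2$.

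\begin{lemma}\label{l:maurey}
Let Assumptions \ref{a:closure} and \ref{a:unif} hold. For every bounded $V:\cS\to\R$ and $\theta\in(0,1/2]$, there is a network $f$ with
\[
\|f-PV\|_\infty\le\theta\|V\|_\infty,\qquad w(f)\le M(\theta):=CBd\phi^2\log(2Bd\phi)\,\theta^{-3}.
\]
\end{lemma}

\textit{Proof Sketch:} On a countable space, the indicator of a state is a limit of three-neuron networks. Hence each $P(s'|\cdot)$ is close to a narrow network, and we sample the states $s'$.

\begin{lemma}\label{l:valid}
Every instance of Section \ref{sec:hard} satisfies Assumptions \ref{a:closure} and \ref{a:growth} with
\[
B=B_\rho:=32(\lceil\rho\rceil+4)+24/(\rho-1).
\]
Family I satisfies Assumption \ref{a:conc} with $\phi=16$, and Family II satisfies Assumption \ref{a:unif} with $\phi=6$. In both families, $\sum_x\nu(x)P(s'|x)\le16\,\nu(s',a')$ for all $s',a'$.
\end{lemma}

\textit{Proof Sketch:} The two actions at $z_\omega$ have the same backup unless $V_Q$ has a breakpoint inside $I_\omega$, and these intervals are disjoint.

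\begin{lemma}\label{l:step}
In either family, let $1\le j\le J$ satisfy $N_j\ge24$ and $\Delta_j\ge\epsilon$, and suppose that
\[
n\le\frac{cN_j}{\Delta_j^2\log(H/\Delta_j)}.
\]
For every fitted step there is $h$ such that, for every accurate target, $\err_j(\pi)>1/4$ with probability at least $1/2$.
\end{lemma}

\textit{Proof Sketch:} The next state reveals $h_\omega$, but the scalar $y_i$ carries only about $\Delta_j^2$ units of information on the $N_j$ bits of level $j$.

\section{Main Results}

We first show that the rate of \cite{gaur} survives growth up to $\rho=\gamma^{-2}$.

\begin{thm}\label{t:upper}
Let Assumptions \ref{a:closure} and \ref{a:conc} hold, let $m_k\ge W(\delta_k)$ for all $k\le K$, and put $\Lambda=\max_{0\le k\le K}4^{-k}(1+m_k)$. Algorithm \ref{alg} achieves $\cL(\pi)\le\epsilon$ with probability at least $1-\zeta$ from
\begin{equation}
n=\tO\big(\phi Bd\,\Lambda\,H^4/\epsilon^2\big)
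\end{equation}
samples. Under Assumption \ref{a:growth}, one can take $\Lambda\le2B\rho\max\{1,(16H^2/\epsilon)^{\kappa-2}\}$. In particular, $\tO(\phi B^2\rho d\,H^4/\epsilon^2)$ samples suffice when $\rho\le\gamma^{-2}$.
\end{thm}

The next theorem shows that this threshold cannot be moved.

\begin{thm}\label{t:lower}
Fix $\gamma\in(0,1)$, $\rho>1$, $B\ge B_\rho$ and $\phi\ge16$. There is $c_0=c_0(\gamma,\rho)>0$ with the following property. Let a learner output $\pi_n$ from $n$ transitions, at pairs that it may choose adaptively. Then there is a single MDP, with $d=2$, two actions and known rewards, that satisfies Assumptions \ref{a:closure}--\ref{a:conc} and has
\begin{equation}\label{eq:lower}
\Pr\Big(\cL(\pi_n)\ge\frac{c_0\,n^{-1/\kappa}}{\log^3(2n)}\Big)\longrightarrow1\qquad\text{as }n\to\infty.
\end{equation}
For each $d\ge2$, the minimax sample complexity of the two-action MDPs satisfying Assumptions \ref{a:closure}--\ref{a:conc} is $\tilde\Theta(\epsilon^{-\max\{2,\kappa\}})$.
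\end{thm}

Since the MDP in \eqref{eq:lower} does not change with $n$, instance-dependent constants cannot restore the rate $1/\epsilon^2$ when $\kappa>2$. The difficulty disappears if the transitions are either more random or less random.

\begin{thm}\label{t:restore}
Let Assumption \ref{a:closure} hold, with no further restriction on growth.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:unif}, for all $k\ge1$,
\begin{equation}\label{eq:W}
W(2^{-k}H)\le CB^2d\phi^2\log(2Bd\phi)\;2^{4\sqrt{k\log_2B}},
\end{equation}
and $\tO(\phi^3B^5d^2H^4/\epsilon^2)$ samples suffice for Algorithm \ref{alg}.
\item[(b)] Under Assumption \ref{a:conc}, if the transitions are deterministic, then $\tO(\phi Bd^2H^4/\epsilon^2)$ samples suffice for a model-based learner.
\end{enumerate}
\end{thm}

Finally, a fitted step falls short of the optimal rate under both forms of concentrability.

\begin{thm}\label{t:fqi}
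Fix $\gamma,\rho,B,\phi$ as in Theorem \ref{t:lower}, let $\epsilon$ be sufficiently small, and put $\ell=\sqrt{\log\rho\cdot\log(1/\epsilon)}$. In each case below, for every fitted step there is an MDP on which, for every accurate target, $\cL(\pi)>\epsilon$ with probability at least $1/2$.
\begin{enumerate}
\item[(a)] If $n\le\epsilon^{-2-\kappa}/\log^{8+3\kappa}(1/\epsilon)$, the MDP can be taken to satisfy Assumptions \ref{a:closure}--\ref{a:conc}.
\item[(b)] If $n\le\epsilon^{-2}e^{\ell/2}$, it can be taken to satisfy Assumptions \ref{a:closure}--\ref{a:unif}.
\end{enumerate}
The MDP in (b) has $W(\epsilon)\ge e^{\ell/2}$, so the order $\sqrt k$ of the exponent in \eqref{eq:W} is optimal.
\end{thm}

The proofs are in Appendix \ref{app:thms}. We outline where the exponents come from, with $\gamma$ fixed.

\textbf{The Cost Of One Level:} The $j$-th increment of value iteration has size $\gamma^j$ and width about $\rho^j$. Fitting it to accuracy $\epsilon$ takes about $(\rho\gamma^2)^j/\epsilon^2$ samples. For $\rho\le\gamma^{-2}$ the first level is the most expensive. Otherwise the last one is, where $\gamma^j\approx\epsilon$ and the cost is $\rho^j\approx\epsilon^{-\kappa}$. Family I hides one bit for each neuron of that level, so this cost is unavoidable. A fitted step sees the same bits through the full reward noise, and pays about $\epsilon^{-2}$ for each.

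\textbf{Faster Contraction Under Bounded Densities:} We have $Q^*=TQ+\gamma P(V^*-V_Q)$. Replacing the second term by the network of Lemma \ref{l:maurey} reduces the error by a factor $\theta$ of our choice. It adds a fixed number of neurons, so the width still grows at rate $B$. This puts $\theta$ in the place of $\gamma$, and a small $\theta$ brings us below the threshold. The correction depends on the unknown $V^*$, but Algorithm \ref{alg} needs only the existence of a good chain.

\section{Conclusion and Future Work}

We determined when the rate $1/\epsilon^2$ survives geometric growth in the width of two-layer networks. Under ordinary concentrability the threshold is a factor of $\gamma^{-2}$ per backup, and above it the optimal exponent is $\log\rho/\log(1/\gamma)$. Under bounded densities or deterministic transitions there is no threshold.

Several questions remain. Algorithm \ref{alg} searches over whole chains, and we do not know whether a sequence of convex programs can attain its rate. We have not optimized the dependence on $B$, $d$ and $\phi$. Lemma \ref{l:maurey} uses countability, and its extension to continuous state spaces is open. Theorem \ref{t:fqi} does not cover variants of FQI that carry weights or data into the last regression, or whose last target is inaccurate.

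\appendix

\section{Comparison with the Result of Gaur et al.}

The theorem of \cite{gaur} prescribes a batch proportional to $(C_k\beta_k)^2H^4/\epsilon^2$ at iteration $k$. Here $\beta_k$ bounds the norm of the network parameters and $C_k$ is an unspecified constant. Its conclusion has additive terms for the approximation error and for the sampling of activation patterns. Its approximation assumption is stated for all bounded functions, but is applied only to the backups $TQ_{k-1}$, which Assumption \ref{a:closure} represents exactly. Our lower bounds do not address a per-iteration inequality with unspecified constants. They show that exact representation of the backups and concentrability do not suffice for a total of $\tO(1/\epsilon^2)$ samples.

The concentrability assumption of \cite{gaur} supplies a constant for each initial distribution. Assumptions \ref{a:conc} and \ref{a:unif} are its weakest and strongest readings. We follow that paper's stated setting of countable state spaces, and so omit its requirement that $\nu$ have a Lebesgue density.

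\section{Supplementary Lemmas and Definitions}

\begin{lemma}\label{l:cover}
Fix $N$ points of $\R^d$ and put $v=m(d+1)$. The value vectors of the networks with $m$ neurons lie in a union of at most $(N+1)^v$ subspaces of $\R^N$ of dimension at most $v$. For $0<\theta\le1$, those with entries bounded by $\sigma$ have a $\theta\sigma$-cover in the maximum norm of size at most $(3(N+1)/\theta)^v$.
\end{lemma}

\begin{proof}
Halfspaces have VC dimension $d+1$, so a neuron has at most $(N+1)^{d+1}$ activation patterns. Given diagonal pattern matrices $D_1,\dots,D_m$, the value vector is $\sum_iD_iXp_i$. Here $X$ is the data matrix with a column of ones appended, and $p_i\in\R^{d+1}$. Finally, the unit ball of a normed space of dimension at most $v$ has a $\theta$-net of size at most $(3/\theta)^v$.
\end{proof}

\begin{definition}
A function on a subset of $\R$ \emph{has $m$ knots} if it is the restriction of a continuous piecewise affine function with at most $m$ breakpoints.
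\end{definition}

\begin{lemma}\label{l:knots}
Let $\cS\subset\R$ be bounded and $\cA=\{0,1\}$.
\begin{enumerate}
\item[(i)] If $w(Q)\le m$, then $V_Q$ has $4m+1$ knots.
\item[(ii)] If $Q(\cdot,0)$ and $Q(\cdot,1)$ each have $m$ knots, then $w(Q)\le2m+4$.
\item[(iii)] Changing a function at an isolated point of $\cS$ adds at most $3$ knots.
\item[(iv)] If $L$ disjoint closed intervals cover $\cS$ and a function has $m$ knots on each, then it has $L(m+2)$ knots.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the two functions $Q(\cdot,a)$ have at most $2m$ breakpoints together. Their maximum gains at most one more on each of the at most $2m+1$ resulting intervals. For (ii), rescale so that $\cS\subset[0,1]$. Then $Q(s,a)=G(s+2a)$, where $G$ is continuous and piecewise affine on $[0,3]$ with at most $2m+2$ breakpoints. We use one neuron for each breakpoint and two for the initial affine piece. For (iii), add a narrow triangular function. For (iv), interpolate linearly across the gaps.
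\end{proof}

We write $\Hel(p,p')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

\begin{lemma}\label{l:hel}
Let $p$ be as in \eqref{eq:noise} and $p_t=p(\cdot-t)$. If $|t|\le q\le1$, then $\Hel((1-q)p+qp_t,\,p)\le Cq^2t^2$. Moreover, $\Hel(p_t,p)\le Ct^2$ for all $t$.
\end{lemma}

\begin{proof}
Assume $t\ne0$. The function $\sqrt p$ is $4\pi$-Lipschitz on $\R$, so $|p_t-p|\le C|t|(\sqrt p+|t|)$. The integrand is at most $\min\{q^2(p_t-p)^2/p,\ q|p_t-p|\}$. On $\{\sqrt p\ge|t|\}\subset[0,1/2]$, the first expression is at most $Cq^2t^2$. Elsewhere the second is at most $Cqt^2$. It vanishes there outside $\{0<\sqrt p<|t|\}\cup\{p=0<p_t\}$, a set of length at most $C|t|$. The integral is therefore at most $C(q^2t^2+q|t|^3)\le2Cq^2t^2$. The last claim follows by taking $q=1$ when $|t|\le1$, and from $\Hel\le2$ otherwise.
\end{proof}

\section{Proofs of the Theorems}\label{app:thms}

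\subsection{Proof of Theorem \ref{t:upper}}

We have $\delta_k^2(1+m_k)\le H^2\Lambda$. Apply Lemma \ref{l:reg} to each $k$ with failure probability $\zeta/(K+1)$. For the stated $n$, the last term of \eqref{eq:reg} is at most $\tau$. Thus, with probability at least $1-\zeta$,
\begin{equation}\label{eq:event}
\hat R_k(g)-\hat R_k(\bar g_k)\ge\tfrac12\|g-\bar g_k\|_\nu^2-\tau\qquad\text{for all chains, all $k$ and all $g\in\cG_k$.}
\end{equation}
We work on this event.

First, a solution exists. Choose $Q_k$ with $w(Q_k)\le m_k$ and $\|Q_k-Q^*\|_\infty\le\delta_k$. The choice $Q_0=0$ qualifies because $\|Q^*\|_\infty\le H$. These networks form a chain, since $\delta_k+\delta_{k-1}=3\delta_k$. Take $g_k=\bar g_k$. The conditions on $\hat R_k$ hold by \eqref{eq:event}, and
\[
\Big\|Q_K-\sum_kg_k\Big\|_\infty=\|Q_K-TQ_K\|_\infty\le(1+\gamma)\delta_K.
\]

Now consider any solution. Since $\bar g_k\in\cG_k$, we have $\hat R_k(g_k)\le\hat R_k(\bar g_k)+\tau$. Then \eqref{eq:event} gives $\|g_k-\bar g_k\|_\nu\le2\sqrt\tau$. By \eqref{eq:params},
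\[
\|e_1\|_\infty\le2\delta_K\le\frac{\epsilon}{4H},\qquad\|e_2\|_\nu\le2(K+1)\sqrt\tau=\frac{\epsilon}{4H\sqrt\phi},
\]
and Lemma \ref{l:loss} gives $\cL(\pi)\le\epsilon$.

Under Assumption \ref{a:growth}, take $j=\lceil k\log2/\log(1/\gamma)\rceil$. Then $\|T^j0-Q^*\|_\infty\le\gamma^jH\le\delta_k$ and $w(T^j0)\le B\rho\,2^{\kappa k}$. We may therefore use $m_k=\lfloor B\rho\,2^{\kappa k}\rfloor$ for $k\ge1$. The bound on $\Lambda$ follows from $2^K\le16H^2/\epsilon$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

We use Family I, which satisfies the assumptions by Lemma \ref{l:valid}. Draw the bits $h_\omega$ independently and uniformly. The law of a transition depends on $h$ only if it starts at some $z_\omega$, and then only through $h_\omega$. Hence, given the data and the learner's randomness, the bits of the unqueried decision states remain independent and uniform.

Let $j=\lceil\log_\rho(2n)\rceil$, so that $N_j\ge2n$. The number $U$ of unqueried words in $\Omega_j$ is at least $N_j/2\ge n$. For these words, the variables $\pi_n(1-h_\omega|z_\omega)\in[0,1]$ are conditionally independent with mean $1/2$. By Hoeffding's inequality, their sum is at least $U/4$ except with probability $e^{-U/8}\le e^{-n/8}$. In that case $\err_j(\pi_n)\ge1/8$. Since $\gamma^j\ge\gamma(2n)^{-1/\kappa}$, Equation \eqref{eq:loss} gives
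\begin{equation}\label{eq:lb}
\cL(\pi_n)\ge\frac{\gamma^{j+2}\lambda_j}{16}\ge\frac{c_0\,n^{-1/\kappa}}{\log^3(2n)}.
\end{equation}
Let $a_n(h)$ be the probability, given $h$, that $\cL(\pi_n)$ is below the right-hand side of \eqref{eq:lb}. Then $\E_h\sum_na_n(h)\le\sum_ne^{-n/8}<\infty$. So $a_n(h)\to0$ for almost every $h$, which proves \eqref{eq:lower}.

For each $n\ge6$, some $h$ has $a_n(h)\le e^{-n/8}<1/2$. The minimax sample complexity is therefore $\tilde\Omega(\epsilon^{-\kappa})$. Larger $d$ is handled by appending zero coordinates.

Next, take one state and two actions with Bernoulli rewards of means $1/2\pm\Delta$ in an unknown order, where $\Delta=2\epsilon/(\gamma H)$, and let $\nu$ be uniform. Every function on $\cX$ has width at most $2$, so Assumptions \ref{a:closure}--\ref{a:unif} hold. A policy with loss at most $\epsilon$ favors the better action, and identifying that action takes $\Omega(\Delta^{-2})$ samples by the usual two-point bound. This gives $\Omega(\epsilon^{-2})$. Theorem \ref{t:upper} matches the larger of the two bounds. \qed

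\subsection{Proof of Theorem \ref{t:restore}}

\textbf{Part (a).} Fix $\theta\le1/2$. Let $F_0=0$ and $F_{j+1}=TF_j+\gamma f_j$, where $f_j$ is the network of Lemma \ref{l:maurey} for $V=V^*-V_{F_j}$. Since $Q^*=TF_j+\gamma P(V^*-V_{F_j})$, we get
\[
\|F_{j+1}-Q^*\|_\infty\le\theta\|F_j-Q^*\|_\infty,\qquad w(F_{j+1})\le B\,w(F_j)+B+M(\theta).
\]
As $B\ge2$, this gives $W(\theta^jH)\le(B+M(\theta))B^j$. Choose $\theta=2^{-\sqrt{k\log_2B}}$ and $j=\lceil\sqrt{k/\log_2B}\rceil$. Then $\theta^j\le2^{-k}$ and $B^j\le B/\theta$, which proves \eqref{eq:W}.

Let $m_k$ be the integer part of the right-hand side of \eqref{eq:W}. Since $4\sqrt{k\log_2B}\le2k+2\log_2B$, we have $\Lambda=\tO(B^4d\phi^2)$, and Theorem \ref{t:upper} applies.

\textbf{Part (b).} Write $s'=F(x)$. The function $Q(s,a)=s_i$, the $i$-th coordinate of the state, is a single neuron. So the coordinate $F_i=(TQ-T0)/\gamma$ has width at most $3B$. The learner picks any map $\hat F:\cX\to\cS$ that agrees with the observed transitions and whose coordinates have width at most $3B$. Each $\hat F_i-F_i$ is then a network of width at most $6B$ that vanishes on the sample.

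Let $v=6B(d+1)$. In a subspace of $\R^N$ of dimension at most $v$, the zero set of a vector is determined by a basis of the coordinate functionals that vanish on it. There are thus at most $(N+1)^v$ zero sets. By Lemma \ref{l:cover}, the supports of networks of width at most $6B$ have growth function $\Pi(N)\le(N+1)^{2v}$. The $\epsilon$-net theorem \cite{blumer} states that, for $n\ge8/\eta$, the sample misses some such set of measure above $\eta$ with probability at most $2\Pi(2n)2^{-\eta n/2}$. Hence $\nu(\hat F\ne F)=\tO(Bd^2/n)$ with probability at least $1-\zeta/2$.

Let $\hat r$ minimize $\hat R_0$, to within $1/n$, over the $[0,1]$-valued networks of width at most $B$. This class contains $r=T0$ and lies in $\cG_0$. So Lemma \ref{l:reg} gives $\|\hat r-r\|_\nu^2=\tO(H^2Bd/n)$ with probability at least $1-\zeta/2$. The optimal Q-function $\hat Q$ of the model $(\hat F,\hat r)$ satisfies
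\[
|T\hat Q-\hat Q|\le|\hat r-r|+H\,\mathbf 1\{\hat F\ne F\}.
\]
By Lemma \ref{l:loss}, its greedy policy has loss $\tO(H^2\sqrt{\phi Bd^2/n})$. \qed

\subsection{Proof of Theorem \ref{t:fqi}}

\textbf{Part (a).} In Family I, let $j$ be the largest integer with $\gamma\lambda_j\Delta_j/4\ge\epsilon$. Then $j=\Theta(\log(1/\epsilon))$ and $\Delta_j\ge\epsilon$. Maximality gives $\gamma^j=\mathcal O(\epsilon\log^3(1/\epsilon))$. Since $N_j\ge\gamma^{-\kappa j}$,
\[
\frac{N_j}{\Delta_j^2\log(H/\Delta_j)}=\Omega\Big(\frac{\epsilon^{-2-\kappa}}{\log^{7+3\kappa}(1/\epsilon)}\Big).
\]
For small $\epsilon$, Lemma \ref{l:step} applies. By \eqref{eq:loss}, $\err_j(\pi)>1/4$ implies $\cL(\pi)>\epsilon$.

\textbf{Part (b).} In Family II, take $J=\lceil2\ell/(3\log\rho)\rceil$ and define $q$ by $\gamma\Delta_J/4=\epsilon$. As $\epsilon\to0$,
\[
\log(1/q)=(3/2+o(1))\,\ell,\qquad\log|\cS|=(2/3+o(1))\,\ell,
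\]
so $q\le1/|\cS|$, as required. We have $N_J\ge e^{2\ell/3}$ and $\Delta_J=4\epsilon/\gamma$. For small $\epsilon$, Lemma \ref{l:step} therefore applies with $j=J$, and \eqref{eq:loss} again gives $\cL(\pi)>\epsilon$.

For $\omega\in\Omega_J$, the value of $Q^*(\cdot,0)$ at $c_\omega$ exceeds its values at both endpoints of $I_\omega$ by $\frac12(\gamma q)^J>2\epsilon$. A network within $\epsilon$ of $Q^*$ must thus have a breakpoint inside each of these $N_J$ disjoint intervals. Hence $W(\epsilon)\ge N_J$. \qed

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{l:loss}}

For a stationary policy $\pi'$, let $P^{\pi'}$ be the induced kernel on $\cX$, and let $T^{\pi'}Q=r+\gamma P^{\pi'}Q$. Then $Q^{\pi'}-Q=\sum_{t\ge0}(\gamma P^{\pi'})^t(T^{\pi'}Q-Q)$. For an optimal policy $\pi^*$ we have $T^{\pi^*}Q\le TQ=T^\pi Q$, and so
\[
Q^*-Q^\pi\le\sum_{t\ge1}\gamma^t\big[(P^{\pi^*})^t-(P^\pi)^t\big](TQ-Q).
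\]
By Assumption \ref{a:conc} and the Cauchy--Schwarz inequality, $\E|e_2(x_t)|\le\sqrt\phi\,\|e_2\|_\nu$ for $t\ge1$ under either policy. Integrating against $\mu$ proves the claim. \qed

\subsection{Proof of Lemma \ref{l:reg}}

Assumption \ref{a:closure} gives $w(\bar g_k)\le2B(1+m_k)$. The target $y_k$ is bounded by $3\delta_k$, and so is its conditional mean. Thus $\bar g_k\in\cG_k$.

Define the following functions of a transition:
\[
f=\frac{g-\bar g_k}{3\delta_k},\qquad\xi=\frac{y_k-\bar g_k}{3\delta_k},\qquad\chi=2f\xi-\tfrac34f^2.
\]
We have $|f|,|\xi|\le2$, $|\chi|\le6|f|$ and $\E f\xi=0$. With $\hat\E$ denoting the sample mean,
\[
\frac{\frac12\|g-\bar g_k\|_\nu^2-\hat R_k(g)+\hat R_k(\bar g_k)}{9\delta_k^2}
=\tfrac12\E f^2-\hat\E(f^2-2f\xi)=(\hat\E-\E)\chi-\tfrac14(\hat\E+\E)f^2 .
\]
Let $Z$ be the supremum of this quantity over chains and $g\in\cG_k$. Introduce an independent copy of the sample, marked by primes, and independent random signs $\varepsilon_i$. By Jensen's inequality and symmetry,
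\begin{equation}\label{eq:sym}
\E e^{nZ/144}\le\E\sup\exp\Big(\frac1{144}\sum_{i=1}^n\Big[\varepsilon_i(\chi_i-\chi_i')-\tfrac14(f_i^2+f_i'^2)\Big]\Big).
\end{equation}
Condition on both samples. For fixed values of $(f,\xi)$ in $[-2,2]$, we have $(\chi_i-\chi_i')^2\le72(f_i^2+f_i'^2)$. The expectation of the exponential over the signs is then at most
\[
\exp\Big(\Big(\frac{36}{144^2}-\frac1{4\cdot144}\Big)\sum_i(f_i^2+f_i'^2)\Big)=1.
\]

It remains to cover these values. Apply Lemma \ref{l:cover} to $g$ and $\bar g_k$ at the $2n$ sampled pairs, with $\theta=1/n$. For $k\ge1$, also apply it to $Q_k$ and $Q_{k-1}$ at the $2n|\cA|$ next pairs, with $\theta=2^{-k}/n$. These two networks are bounded by $3H=3\delta_k2^k$. After clipping to $[-2,2]$, we obtain a $(3/n)$-cover of the values of $(f,\xi)$ whose logarithmic size is at most $\Gamma=CBd(1+m_k)\log(2^Kn|\cA|)$. Passing to the cover changes the exponent in \eqref{eq:sym} by at most a constant. Hence $\E e^{nZ/144}\le Ce^\Gamma$, and Markov's inequality gives \eqref{eq:reg}. \qed

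\subsection{Proof of Lemma \ref{l:maurey}}

We may assume $\|V\|_\infty=1$. Let $\nu_\cS$ be the state marginal of $\nu$, so that $P(s|x)\le\phi\,\nu_\cS(s)$. For $\nu_\cS(s)>0$, put $p_s(x)=P(s|x)/\nu_\cS(s)\in[0,\phi]$. Then $PV=\E_{s\sim\nu_\cS}[V(s)p_s]$.

We first approximate $p_s$. Since $\cX$ is countable, there is a vector $u$ for which $x\mapsto u^Tx$ is injective on $\cX$. Fix an action $a$, and for $t>0$ let
\[
G_t(x)=\max\big\{1-|u^Tx-u^T(s,a)|/t,\ 0\big\}.
\]
This network has width at most $3$, so $PV_{G_t}=(TG_t-T0)/\gamma$ has width at most $5B$. As $t\to0$, the functions $V_{G_t}\in[0,1]$ converge pointwise to the indicator $\mathbf 1_s$. By dominated convergence,
\[
\|PV_{G_t}-P(s|\cdot)\|_\infty\le\phi\,\E_{\nu_\cS}|V_{G_t}-\mathbf 1_s|\longrightarrow0.
\]
Hence there is a network $\tilde p_s$ of width at most $5B$ with $\|\tilde p_s-p_s\|_\infty\le\theta/2$. Since $\phi\ge1$, it is bounded by $2\phi$.

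Draw $s_1,\dots,s_N$ independently from $\nu_\cS$, and let $f=\frac1N\sum_iV(s_i)\tilde p_{s_i}$. Then $w(f)\le5BN$ and $\|\E f-PV\|_\infty\le\theta/2$. By symmetrization,
\[
\E\|f-\E f\|_\infty\le\frac2N\,\E\sup_{x\in\cX}\Big|\sum_i\varepsilon_iV(s_i)\tilde p_{s_i}(x)\Big|.
\]
Fix the $s_i$. As $x$ ranges over $\R^d$, the at most $5BN$ neurons take at most $(5BN+1)^d$ joint activation patterns. For each pattern, the vector $(V(s_i)\tilde p_{s_i}(x))_{i\le N}$ is affine in $x$, so it lies in a subspace of dimension at most $d+1$. For $x\in\cX$ its entries are bounded by $2\phi$. These vectors therefore have a $(2\phi/N)$-cover in the maximum norm, of size at most $(5BN+1)^d(3N)^{d+1}$ and with entries bounded by $2\phi$. The maximal inequality for finitely many Rademacher sums gives
\[
\E\|f-\E f\|_\infty\le C\phi\sqrt{d\log(BN)/N}.
\]
This is at most $\theta/2$ for some $N\le Cd\phi^2\theta^{-2}\log(Bd\phi/\theta)\le Cd\phi^2\theta^{-3}\log(2Bd\phi)$. Some realization of $f$ then has the required properties. \qed

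\subsection{Proof of Lemma \ref{l:valid}}

\textbf{Closure.} Let $w(Q)=m$. By Lemma \ref{l:knots}(i), $V_Q$ extends to a continuous piecewise affine function $V$ on $\R$ with at most $m'=4m+1$ breakpoints. Fix an action $a$. The state space is covered by $b+4$ disjoint closed intervals, namely the $b+1$ blocks, $[2,3]$, $\{4\}$ and $\{5\}$. We bound the knots of $(PV)(\cdot,a)$ on each.

On block $0$, on $\{4\}$ and on $\{5\}$, the function is constant. On block $i\ge1$ it equals $q\,V\circ\psi_i^{-1}+(1-q)V(5)$, which has $m'$ knots. Now suppose that $V$ has no breakpoint in the interior of $I_\omega$. Then $V(c_\omega)$ is the average of $V$ over the two endpoints, so for either value of $h_\omega$,
\[
(PV)(z_\omega,a)=q\,V(z_\omega-2)+(1-q)V(5).
\]
The intervals $I_\omega$ are disjoint, so this identity fails for at most $m'$ words. By Lemma \ref{l:knots}(iii), the function has $4m'$ knots on $[2,3]$.

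The mean reward is constant except at $c_\emptyset$. By Lemma \ref{l:knots}(iii) and (iv), $(TQ)(\cdot,a)$ has $(b+4)(4m'+2)+3$ knots. Part (ii) gives
\[
w(TQ)\le2(b+4)(16m+6)+10\le32(b+4)(m+1).
\]

\textbf{Growth.} The function $T^k0$ equals $\frac14\sum_{t<k}\gamma^t$, except at states from which $c_\emptyset$ can be reached in fewer than $k$ steps. These are among the start and the states $c_\omega,z_\omega$ with $|\omega|<k$. Their number is at most $1+2\sum_{j<k}N_j\le1+4\rho^k/(\rho-1)$. Lemma \ref{l:knots}(ii) and (iii) give $w(T^k0)\le10+24\rho^k/(\rho-1)\le B_\rho\rho^k$.

\textbf{Concentrability.} In Family I, a trajectory contains one decision state, and no other action affects it. So each state trajectory is at most twice as likely under any policies as under uniform actions. The probability of a pair $(s,a)$ at a given time is thus at most $2o(s)=16\nu(s,a)$ when $s$ is not the sink. The sink pairs have mass at least $1/16$ each. Further, $\sum_x\nu(x)P(s'|x)$ equals $o(s')/4$ when $s'$ is neither the start nor the sink. It is $0$ at the start and at most $1$ at the sink. This proves the last claim for Family I.

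In Family II, the probability of entering $s'$ is at most $1$ for the sink, at most $1/N_J$ for a decision state of level $J$, and at most $q\le1/|\cS|$ otherwise. In each case $\nu(s',a')$ is at least one sixth of this bound. This gives Assumption \ref{a:unif} and the last claim. \qed

\subsection{Proof of Lemma \ref{l:step}}

Set the bits outside $\Omega_j$ to zero. Let $\mathbb P_{h,\tilde Q}$ be the law of one pair $(x,y)$, and let $\tilde Q$ be accurate. We compare this law with one that depends on neither $h$ nor $\tilde Q$.

Given $(x,s')$, replacing $\tilde Q$ by $Q^*$ shifts $y$ by $\gamma(V^*-V_{\tilde Q})(s')$. By the convexity of $\Hel$, Lemma \ref{l:hel} and the last claim of Lemma \ref{l:valid},
\begin{equation}\label{eq:h1}
\Hel(\mathbb P_{h,\tilde Q},\mathbb P_{h,Q^*})\le C\,\E\sum_{a}(\tilde Q-Q^*)^2(s',a)\le C\epsilon^2\le C\Delta_j^2 .
\end{equation}

Since $V^*$ does not depend on $h$, the law $\mathbb P_{h,Q^*}$ depends on $h$ only at the pairs $x=(z_\omega,a)$ with $\omega\in\Omega_j$. There, $y-\gamma H/4$ has density $p$ if $a\ne h_\omega$. If $a=h_\omega$, it has density $(1-q)p+qp_t$, where $t=\frac\gamma2(\gamma q)^j\le q$ and $qt=\Delta_j$. Let $\mathbb P_0$ be the law that uses $p$ at all these pairs and agrees with $\mathbb P_{h,Q^*}$ elsewhere. Lemma \ref{l:hel} gives
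\begin{equation}\label{eq:h2}
\Hel(\mathbb P_{h,Q^*},\mathbb P_0)\le C\Delta_j^2 .
\end{equation}

Let $\mathbb P_1=(1-\Delta_j^2)\mathbb P_0+\Delta_j^2\,(\nu\otimes\mathrm{Unif}[-H,H])$, so that $\Hel(\mathbb P_0,\mathbb P_1)\le2\Delta_j^2$. Together with \eqref{eq:h1} and \eqref{eq:h2}, this gives $\Hel(\mathbb P_{h,\tilde Q},\mathbb P_1)\le C\Delta_j^2$. Under $\mathbb P_{h,\tilde Q}$, the conditional density of $y$ is at most $4$ and is supported in $[-H,H]$. The likelihood ratio to $\mathbb P_1$ is therefore at most $8H/\Delta_j^2$. The elementary inequality $u\log u-u+1\le C(1+\max\{\log u,0\})(\sqrt u-1)^2$, valid for $u\ge0$, now yields
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_{h,\tilde Q}\,\|\,\mathbb P_1)\le C\Delta_j^2\log(H/\Delta_j).
\end{equation}

Let $A_h$ be the event that the output has $\err_j(\pi)\le1/4$ with respect to the bits $h$. Under $\mathbb P_1^n$, the law of the output does not depend on $h$. By Hoeffding's inequality, the average of $\mathbb P_1^n(A_h)$ over $h\in\{0,1\}^{\Omega_j}$ is at most $e^{-N_j/8}$. Fix an $h$ with $\mathbb P_1^n(A_h)\le e^{-N_j/8}$. For every accurate $\tilde Q$, the data processing inequality gives
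\[
\mathbb P_{h,\tilde Q}^n(A_h)\le\frac{n\,\mathrm{KL}(\mathbb P_{h,\tilde Q}\,\|\,\mathbb P_1)+\log2}{N_j/8}.
\]
By \eqref{eq:kl}, this is at most $1/2$ when $N_j\ge24$ and $c$ is small enough. \qed

\end{document}
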